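# How Long Is the Stay on Pleasure Island? Tight Convergence Bounds for the Constant Potts Hedonic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Constant Potts Model (CPM) turns community detection into a hedonic game. Felipe, Avrachenkov and Menasché proved that its better-response dynamics on $n$ nodes stops after $O(cn^2)$ moves when the resolution $\gamma$ is a fraction with denominator $c$. They asked what happens for irrational $\gamma$, and whether best responses admit a smaller bound.
*Convergence:* With $K$ communities, the dynamics stops after at most $Kn(n+1)$ moves for every real $\gamma\in[0,1]$. When $\gamma$ is the density of a graph with $m$ edges, $O(K(m+n))$ moves suffice.
*Tightness:* For every $\gamma$, the worst case is $\Theta(n^2\min\{c,K\})$ whenever $\min\{c,K\}\le\sqrt n$, where $c=\infty$ for irrational $\gamma$.
*Best responses:* For every $\gamma\in[2/3,3/4]$, the lower bound is attained by instances with only one improving move at each step, so no selection rule avoids it.

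**Keywords:** Community Detection, Constant Potts Model, Hedonic Games, Better-Response Dynamics, Local Search

## 1. Introduction

Many community detection methods repeatedly transfer one node to a community where it fits better. The first phase of the Leiden algorithm [3] is a prominent example. Under the CPM [2], a node earns $1-\gamma$ for each neighbor (*friend*) in its community and pays $\gamma$ for each non-neighbor (*stranger*). The process ends when no node can gain by moving. We ask how many moves this can take.

**The resolution perspective.** Felipe, Avrachenkov and Menasché [1] study this process with a given number $K$ of communities, some of which may be empty. Their main theorem bounds the number of moves by $O(cn^2)$ when $\gamma$ has denominator $c$. The bound is pseudo-polynomial and does not cover irrational $\gamma$. For the resolution used in their experiments, the edge density $m/\binom n2$, it can be of order $n^4$.

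**The size perspective.** A single move can have an arbitrarily small gain. However, the fractional part of a gain depends only on the sizes of the two communities involved. We show that $K$ sizes cannot keep producing small gains: over a long sequence of moves, the average gain is at least about $1/(2K)$.

**Contributions.**

- **A bound independent of the resolution.** Every improving path has at most $Kn(n+1)$ moves (Theorem 1). For fixed $K$, this replaces $O(cn^2)$ by $O(n^2)$ for all real $\gamma\in[0,1]$. At the edge density, the bound becomes linear in the size of the graph.
- **A bound for many communities.** Near fractions with bounded denominator, including $0$ and $1$, there are $O(n^{5/2})$ moves for every $K$ (Theorem 2).
- **A lower bound at every resolution.** For every $\gamma$ and $K\ge2$, some improving path has $\Omega(n^2\min\{c,K,\sqrt n\})$ moves (Theorem 3).
- **A lower bound for every selection rule.** For $\gamma\in[2/3,3/4]$, such a path can be the only route to equilibrium (Theorem 4). Hence best responses admit no better general bound in the range $\min\{c,K\}\le\sqrt n$.

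**Outline.** Section 2 defines the game and reviews earlier work. Section 3 proves the upper bounds and then the lower bounds. Section 4 concludes, and the Appendix contains an auxiliary construction.

## 2. Background and Literature Review

### 2.1. The Constant Potts Model as a Hedonic Game

Let $G$ be a simple graph with $n$ nodes and $m$ edges, and let $\gamma\in[0,1]$. Write $c$ for the denominator of $\gamma$ in lowest terms, with $c=\infty$ if $\gamma$ is irrational. A partition $\pi$ consists of $K\ge2$ possibly empty communities. Community $k$ has $n_k$ nodes and $m_k$ internal edges.

**Node potential.** The utility of a node in a community is its number of friends there, minus $\gamma$ times the number of other members. A move from $\mathcal B$ to $\mathcal A$ therefore has gain
$$
g=\Delta d-\gamma(a-b),\qquad a=|\mathcal A|,\quad b=|\mathcal B|-1, \tag{1}
$$
where the integer $\Delta d$ is the change in the mover's number of friends. The move is *improving* if $g>0$. An *improving path* is a sequence of improving moves, and an *equilibrium* is a partition with no improving move.

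Let $T(n,K,\gamma)$ be the maximum length of an improving path, over all graphs with at most $n$ nodes and all initial partitions. All implied constants in our results are absolute.

**Partition potential.** Each move changes
$$
\Phi^\gamma(\pi)=\sum_{k=1}^K\left(m_k-\gamma\binom{n_k}{2}\right)
$$
by exactly its gain [1, 4, 5]. This potential lies between $-\gamma\left(\binom n2-m\right)$ and $(1-\gamma)m$. Thus any two partitions satisfy
$$
\Phi^\gamma(\pi')-\Phi^\gamma(\pi)\le(1-\gamma)m+\gamma\left(\binom n2-m\right)\le\binom n2 . \tag{2}
$$
For rational $\gamma$, each improving move gains at least $1/c$, so $T(n,K,\gamma)\le c\binom n2$. This is the argument of [1, Theorem 1], and the same bound is quoted in the follow-up [6].

### 2.2. From Local Search to Convergence Bounds

**Weight reduction.** Ganian, Hoang, Komusiewicz and Morawietz [7] bound the length of local search with few distinct weights using the weight reduction of Frank and Tardos [8]. For the CPM this idea is elementary. The sign of (1) depends only on how $\gamma$ compares with fractions of denominator at most $n$. If $\gamma$ is not such a fraction, it can be replaced by the mediant of the two that surround it, whose denominator is at most $2n$. This gives $O(n^2\min\{c,n\})$ moves, which we take as the benchmark. Theorem 1 replaces the $n$ inside the minimum by $K$.

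**Integer partitions.** Bermond, Chaintreau, Ducoffe and Mazauric [9] obtain a tight $\Theta(n^{3/2})$ bound for a game in which strangers may never share a community. They use the dominance order, whose longest chains were determined by Greene and Kleitman [10]. Theorem 2 adapts that approach.

**Long paths.** Papp and Wattenhofer [11] construct unweighted minority processes that need $\Omega(n^{2-\varepsilon})$ steps under every schedule. Our auxiliary Lemma 1 adapts their recharging and fork gadgets, using a constant number of repetitions per level as in the weighted construction of Michel and Scott [12]. Our anchors play the role of the fixed nodes in [11]. The contribution of our lower bounds is the further factor $\min\{c,K,\sqrt n\}$, which comes from community sizes.

## 3. Analytical Contributions

### 3.1. Upper Bounds on Convergence

#### 3.1.1. Arbitrary Real Resolutions

**Theorem 1.** *For every real $\gamma\in[0,1]$, an improving path from $\pi$ to $\pi'$ has at most*
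$$
2K\bigl(\Phi^\gamma(\pi')-\Phi^\gamma(\pi)\bigr)+2(K-1)n
$$
*moves. In particular, $T(n,K,\gamma)\le Kn(n+1)$. If $\gamma\le m/\binom n2$, the path has at most $2K(2m+n)$ moves.*

The proof starts from the identity
$$
4K\Phi^\gamma=4K\sum_k m_k-\sum_{k<l}2\gamma(n_k-n_l)^2-2\gamma n(n-K), \tag{3}
$$
which follows from $\sum_{k<l}(n_k-n_l)^2=K\sum_k n_k^2-n^2$. We write each square as a sum of linear terms and round those terms separately. The resulting integer potential stays close to $4K\Phi^\gamma$, up to a constant, and still increases at every improving move.

*Proof.* **Rounding.** Let $\rho(x)=\lfloor x\rfloor+\lceil x\rceil$. This function is odd and nondecreasing. It satisfies $|\rho(x)-2x|\le1$, and $\rho(x+z)=\rho(x)+2z$ for integers $z$. If $x<y$ and at least one of them is an integer, then $\rho(x)\le\rho(y)-1$.

For $j\in\mathbb Z$, put
$$
D(j)=\rho(\gamma j)+\rho(\gamma(j+1)),\qquad \psi(j)=\sum_{i=0}^{|j|-1}D(i).
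$$
The function $\psi$ is even. Since $D(-j-1)=-D(j)$, we have $\psi(j+1)-\psi(j)=D(j)$ for all integers $j$, including negative ones. Define
$$
\Psi(\pi)=4K\sum_k m_k-\sum_{k<l}\psi(n_k-n_l).
$$

**Every improving move raises $\Psi$ by at least 2.** Consider a move as in (1). Let $s_1,\dots,s_K$ be the community sizes with the mover removed, so $s_{\mathcal A}=a$ and $s_{\mathcal B}=b$. Inserting the mover into $\mathcal A$ increases $\sum_{k<l}\psi(s_k-s_l)$ by
$$
\sum_{l\ne\mathcal A}D(a-s_l)=\sum_{l=1}^K D(a-s_l)-D(0).
$$
The analogous formula holds for $\mathcal B$. Subtracting gives
$$
\Delta\Psi=\sum_{l=1}^K\ \sum_{t\in\{s_l,\,s_l-1\}}\Bigl[\rho\bigl(\Delta d+\gamma(b-t)\bigr)-\rho\bigl(\gamma(a-t)\bigr)\Bigr]. \tag{4}
$$
In each bracket, the first argument exceeds the second by $g>0$. Hence every bracket is nonnegative. For $l=\mathcal A$ and $t=a$, the second argument is an integer. For $l=\mathcal B$ and $t=b$, the first is an integer. These two brackets are each at least $1$, so $\Delta\Psi\ge2$.

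**Comparison with $\Phi^\gamma$.** We have $|\psi(j)-2\gamma j^2|\le2|j|$ and $\sum_{k<l}|n_k-n_l|\le(K-1)n$. By (3),
$$
\bigl|\Psi-4K\Phi^\gamma-2\gamma n(n-K)\bigr|\le2(K-1)n .
$$
Along the path, $\Psi$ therefore grows by at most $4K(\Phi^\gamma(\pi')-\Phi^\gamma(\pi))+4(K-1)n$. Dividing by $2$ proves the first claim. The other two follow from (2), whose middle expression is at most $2m$ when $\gamma\le m/\binom n2$. ∎

The first claim uses only that $\Delta d$ is an integer, so it also holds with integer edge weights.

#### 3.1.2. Many Communities and Near-Extremal Resolutions

For $n\ge2$, let $q$ be the least positive integer such that $|q\gamma-p|\le1/n$ for some integer $p$. Dirichlet's approximation theorem gives $q\le n$.

**Theorem 2.** *For every $K$, we have $T(n,K,\gamma)=O(n^2\sqrt{qn})$. In particular, $T(n,K,\gamma)=O(n^{5/2})$ if $\gamma\le1/n$ or $\gamma\ge1-1/n$.*

Each improving move either improves at resolution $p/q$ or is a tie there. All ties push the community sizes in the same direction, which a weighted Young diagram detects.

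*Proof.* We have $0\le p\le q$, and $\gcd(p,q)=1$ by minimality. Let $g_0\in\frac1q\mathbb Z$ be the gain that an improving move would have at resolution $p/q$. Then
$$
g=g_0+(p/q-\gamma)(a-b).
$$
The last term has absolute value less than $1/q$, so $g_0\ge0$. By (2), at most $q\binom n2$ moves have $g_0>0$. Call the other moves *ties*. In a tie, $a-b$ is a nonzero multiple of $q$ with the sign of $p/q-\gamma$.

Draw the Young diagram whose rows are the community sizes in nonincreasing order. Put $\theta=\lceil\sqrt{n/q}\rceil$. Give the cell in row $i$ and column $j$ the weight
$$
w(i,j)=\min\{i,\theta\}-\min\{\lceil j/q\rceil,\theta\},
$$
and let $\Gamma$ be the total weight. Then $|\Gamma|\le\theta n$, and each move changes $\Gamma$ by at most $2\theta$.

Consider a tie, with sizes $s_l$ as in the previous proof. Inserting the mover into a community of size $t$ adds the cell $(i(t),t+1)$, where $i(t)=1+|\{l:s_l>t\}|$. Write $\{a,b\}=\{t,t'\}$ with $t'\ge t+q$. Then
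$$
i(t)>i(t'),\qquad \lceil(t+1)/q\rceil<\lceil(t'+1)/q\rceil .
$$
It follows that $w(i(t),t+1)\ge w(i(t'),t'+1)+1$, unless both $i(t')\ge\theta$ and $\lceil(t+1)/q\rceil\ge\theta$. In that exceptional case $t'+1>q\theta$. A diagram containing $(i(t'),t'+1)$ would then have more than $q\theta^2\ge n$ cells, which is impossible.

Thus every tie changes $\Gamma$ by at least $1$, always in the same direction. There are at most $2\theta q\binom n2+2\theta n=O(n^2\sqrt{qn})$ ties. ∎

### 3.2. Lower Bounds on Convergence

Both lower bounds use two large communities, $L$ and $R$, to supply $\Omega(n^2)$ units of gain. Further communities then split each unit among many moves.

#### 3.2.1. A Clock Built from Two Communities

A *spin network* has $S$ spins, integer fields $h_v$, and symmetric couplings $w_{uv}\in\{-1,0,1\}$ with $w_{vv}=0$. In a state $x\in\{-1,1\}^S$, spin $v$ has *local field* $f_v(x)=h_v+\sum_u w_{uv}x_u$ and *tension* $-x_vf_v(x)$.

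A sequence of single-spin flips is a *tight run* if, before each flip, the flipping spin has tension $1$ and all others have tension at most $-1$. In the final state, all tensions must be at most $-1$.

**Lemma 1.** *For every $\ell\ge1$, there is a spin network with $184\le S\le100\cdot3^\ell$ and $0\le h_v<S$, together with a tight run and two uncoupled spins $p_0,p_1$, such that:*

1. *Both $p_0$ and $p_1$ start at $-1$. They flip alternately, beginning with $p_0$, and each flips $9^\ell$ times.*
2. *Each has field $0$ and exactly $19$ neighbors, and its local field stays in $[-3,3]$.*

The proof is in the Appendix. We call $p_0,p_1$ the *clock spins*.

**Encoding.** We use the standard double cover of a signed graph. Each spin $v$ gives two *spin nodes* $v^+$ and $v^-$. The nodes $u^\sigma$ and $v^{\sigma'}$ are friends exactly when $w_{uv}=\sigma\sigma'$.

In the *ready partition* of a state $x$, node $v^\sigma$ lies in $R$ if $\sigma x_v=1$ and in $L$ otherwise. To flip $v$, first move its copy in $L$ to $R$. This gives a *halfway partition*. Then move the other copy to $L$.

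The *pull* of $v^\sigma$ is
$$
\sigma h_v+\#\{\text{its friends in the double cover lying in }R\}-\#\{\text{those lying in }L\}.
$$
Its *tension* $\tau$ is its pull if it lies in $L$, and minus its pull if it lies in $R$.

**Lemma 2.** *In a ready partition, both copies of a spin have that spin's tension. Halfway through a flip $x\to x'$ of a tight run:*

1. *Every node has the pull it has in $x$ or the pull it has in $x'$.*
2. *Every node in $L$ has $\tau\le1$.*
3. *The copy that has yet to move has $\tau=1$, and every other node in $R$ has $\tau\le-1$.*

*Proof.* In a ready partition, the pull of $v^\sigma$ is $\sigma f_v(x)$, which gives the first assertion. No node is a friend of both copies of a spin, which gives (1) and hence (2). The two copies of the flipping spin keep their pulls, so the one that moved has tension $-1$ and the other has tension $1$. Finally, an arrival in $R$ cannot raise the tension of a node already in $R$. ∎

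#### 3.2.2. Tightness at Every Resolution

**Theorem 3.** *For every $\gamma\in[0,1]$, every $K\ge2$, and all $n$ above an absolute constant,*
$$
T(n,K,\gamma)=\Omega\bigl(n^2\min\{c,K,\sqrt n\}\bigr).
$$

One node will cross from $L$ to $R$ quadratically many times, gaining $1$ each time. We let it stop in many small communities on the way.

*Proof.* **Basic path.** Encode the network of Lemma 1. Add $S+1$ *anchor* nodes to $L$ and $S$ to $R$. Our path never moves an anchor. Join $v^+$ to $h_v$ anchors in $R$, and $v^-$ to $h_v$ anchors in $L$.

Put $M=2S$. Each move of the encoded run goes from a community of size $M+1$ to one of size $M$. By (1) and Lemma 2, it gains exactly $1$.

**Adjusting one utility.** The node $z=p_0^+$ crosses from $L$ to $R$ at least $9^\ell/2$ times. Each time, it has $9$ friends in $L$ and $10$ in $R$. Either of the following operations gives it one more friend on each side:

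- Join $z$ to a further anchor on each side. This can be done $S$ times.
- Choose a spin $v\ne p_0$ not coupled to $p_0$, and join both copies of $v$ to both copies of $p_0$. This can be done $S-20$ times.

Neither operation changes a gain along the path, because the copies of a spin are on opposite sides while any other spin flips. So $z$ can be given any number $d\in[9,M-11]$ of friends in $L$ at its crossings. Choose
$$
d=\begin{cases}\lceil\gamma M\rceil+9,&\gamma\le1/2,\\ \lfloor\gamma M\rfloor-11,&\gamma>1/2.\end{cases}
$$
Each crossing now raises its utility from $\mu=d-\gamma M$ to $\mu+1$. In the two cases, $\mu\in[9,10)$ and $\mu\in(-12,-11]$, respectively. In both cases,
$$
-\gamma s\le\mu\quad\text{and}\quad\mu+1\le(1-\gamma)s\qquad\text{for all }s\ge24. \tag{5}
$$

**Intermediate stops.** Let $r=\min\{c,K-2,\lfloor\sqrt n/8\rfloor\}$. For each $s=24,\dots,23+r$, add a community of $s$ new nodes, and join $z$ to $\lceil\mu+\gamma s\rceil$ of them. By (5), this number lies between $0$ and $s$.

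The utility of $z$ in that community lies in $[\mu,\mu+1)$ and is congruent to $-\gamma s$ modulo $1$. Since $r\le c$, these utilities are distinct, so at least $r-1$ of them exceed $\mu$. At each crossing, let $z$ visit those communities in increasing order of utility before entering $R$. The crossing becomes at least $\max\{1,r\}$ improving moves.

The small communities contain at most $24r^2\le n/2$ nodes. Take the largest $\ell$ for which $2M+1\le n/2$. Then $9^\ell=\Omega(n^2)$, and the claim follows. ∎

#### 3.2.3. Best Responses and Other Selection Rules

The path above uses a poor schedule, since $z$ could skip its stops. The next construction leaves no choice.

**Theorem 4.** *Let $\gamma\in[2/3,3/4]$, let $K\ge2$, and let $n$ exceed an absolute constant. There are a graph with at most $n$ nodes and an initial partition from which exactly one improving move is available at each step, until equilibrium is reached. The resulting path has*
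$$
\Omega\bigl(n^2\min\{c,K,\sqrt n\}\bigr)
$$
*moves.*

We first force the encoded run. We then replace the copies of the clock spins by a ring of tokens threaded through the communities. A token entering an intermediate community pushes another token out, so each clock flip causes a wave of moves.

*Proof.* **Step 1: the plain instance.** Encode the network of Lemma 1. Let $N$ be the number of non-anchor nodes on each side of a ready partition. For now $N=S$. Add an anchor clique of $20N$ nodes to each side, and put $M=21N$. Join $v^\sigma$ to $18N$ anchors in $L$ and to $18N+\sigma h_v+1$ anchors in $R$.

Along the encoded run, an anchor has utility at least $(20N-1)/4-(N+1)$, and at most $N+1$ friends in any other community. It therefore cannot improve. A spin node has utility at least $17N-\frac34M>5$, so it does not join an empty community.

By (1), the gains of spin nodes are as follows.

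| Partition | $L\to R$ | $R\to L$ |
|---|---|---|
| Ready | $\tau+1-\gamma$ | $\tau-1-\gamma$ |
| Halfway | $\tau+1-3\gamma$ | $\tau-1+\gamma$ |

Lemma 2 and $\gamma\ge2/3$ show that the next move of the encoded run is the only improving move. The final partition is an equilibrium. This proves the theorem for $K=2$, so assume $K\ge3$.

Name the four clock nodes
$$
z_0=p_0^+,\quad z_1=p_1^+,\quad z_2=p_0^-,\quad z_3=p_1^-,
$$
with indices modulo $4$. Call the other spin nodes *ordinary*. Number the clock flips $j=0,1,\dots$. Flip $j$ moves $z_j$ to $R$ and then $z_{j+2}$ to $L$.

**Step 2: the ring instance.** Delete the clock nodes. Keep the ordinary nodes and the anchors, now with $N=S+4$ and $M=21N$. Set
$$
\beta=\lceil\gamma(M-1)\rceil-9,\qquad \mu=\beta+9-\gamma(M-1)\in[0,1).
$$
For $s\ge40$, define
$$
e(s)=\lceil\gamma s+\mu+1-\gamma\rceil,\qquad \lambda(s)=e(s)-\gamma s-\mu .
$$
Then $0\le e(s)\le s-4$. The *level* $\lambda(s)$ is the unique number in $[1-\gamma,2-\gamma)$ congruent to $\gamma(M-1-s)$ modulo $1$. In particular, $\lambda(M-2)=\gamma$.

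Let $r'=\min\{c,K-3,\lfloor\sqrt n/10\rfloor\}$. The sizes $40,\dots,39+r'$ have distinct levels. Discard the one of level $\gamma$, if there is one, and add the size $M-2$. List the resulting sizes as $s_1,\dots,s_r$, with levels $\lambda_1<\dots<\lambda_r$. We have $\max\{1,r'\}\le r\le K-2$. Since one level equals $\gamma\ge2/3$,
$$
0<\lambda_1\le\gamma,\qquad 0<\lambda_{i+1}-\lambda_i\le\gamma,\qquad 0<2-\gamma-\lambda_r\le\gamma. \tag{6}
$$

Create communities $C_1,\dots,C_r$, where $C_i$ contains an anchor clique of $s_i-4$ nodes. Add *tokens* $t_k$, indexed modulo $4r+12$. The friends of $t_k$ are:

- its four *ring friends* $t_{k\pm1}$ and $t_{k\pm2}$;
- the $19$ ordinary friends of $z_k$;
- $\beta$ anchors in $L$, $\beta+1$ anchors in $R$, and $e(s_i)$ anchors in each $C_i$.

In *position $j$*, the tokens form the following arcs of the ring:
$$
L:\ t_j,\dots,t_{j+5};\qquad R:\ t_{j+6},\dots,t_{j+11};\qquad C_i:\ t_{j-4i},\dots,t_{j-4i+3}.
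$$
The ring starts in position $0$, and the ordinary nodes start as in the plain instance.

The intended path performs non-clock flips as before. It replaces clock flip $j$ by the $r+2$ moves
$$
t_j:L\to C_1,\quad t_{j-4}:C_1\to C_2,\quad\dots,\quad t_{j-4r}=t_{j+12}:C_r\to R,\quad t_{j+6}:R\to L. \tag{7}
$$
These lead to position $j+1$. Call $C_i$ *crowded* while it holds five tokens. The partition just before the last move of (7) is the halfway partition of the flip.

We show that the intended move is always the only improving one. Fix a partition on the intended path, and let $j$ be the number of completed clock flips.

**Step 3: anchors and ordinary nodes.** The utility estimates of Step 1 still hold. They exclude moves by anchors of $L$ and $R$. They also exclude moves by ordinary nodes to any community other than $L$ and $R$, since such a community contains at most five of their friends.

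An anchor of $C_i$ has utility at least $35/4-15/4=5$. Elsewhere it has at most seven friends, each worth at most $1/3$. It therefore stays.

Now consider moves between $L$ and $R$ by ordinary nodes and by the two tokens $t_{j+5},t_{j+6}$. In ready and halfway partitions, each side holds one token of every residue modulo $4$, plus one token for each clock node on that side in the plain instance. Ordinary nodes thus have the same gains as in Step 1. The tokens $t_{j+5}$ and $t_{j+6}$ have two ring friends on each side, so they have the gains of $z_{j+1}$ and $z_{j+2}$.

Each of these nodes values $t_j$ and $t_{j+12}$ equally. The departure of $t_j$ from $L$ and the arrival of $t_{j+12}$ in $R$ therefore change its gain by the same amount. So while some $C_i$ is crowded, its gain is the mean of its ready and halfway gains. For $t_{j+6}$, these are $-\gamma$ and $\gamma$. For the others, both are nonpositive. None of these nodes can improve while a community is crowded.

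**Step 4: token scores.** Let $\nu_k$ be the number of ordinary friends of $t_k$ in $L$. It depends only on $k$ modulo $4$. In the plain instance, $z_k$ has pull $19-2\nu_k$. Lemmas 1 and 2 give $8\le\nu_k\le11$.

Between clock flips $j-1$ and $j$, the nodes $z_j,z_{j+1}$ lie in $L$ and $z_{j+2},z_{j+3}$ lie in $R$. In every state of this period, the spin of $z_{j+1}$ and $z_{j+3}$ has tension at most $-1$, because the clock spins alternate. Ordinary nodes do not move during (7). Lemma 2 therefore gives
$$
\nu_j\ge9,\qquad \nu_{j+1}\ge10,\qquad \nu_{j+2}\le10,\qquad \nu_{j+3}\le9. \tag{8}
$$
In a ready partition, $\nu_j=9$ exactly when clock flip $j$ comes next. Throughout that flip, $\nu_j=9$ and $\nu_{j+2}=10$.

Define the *score* of a token in a community as its utility there, minus $\mu$, minus its number of ring friends there. The score of $t_k$ as a current member is
$$
\begin{aligned}
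L:&\quad \nu_k-9+\gamma(M-|L|), && |L|\in\{M-1,M\},\\
R:&\quad 11-\nu_k-\gamma(|R|-M), && |R|\in\{M,M+1\},\\
C_i:&\quad \lambda_i+\gamma-\gamma(|C_i|-s_i), && |C_i|\in\{s_i,s_i+1\}.
\end{aligned}
$$
The *offer* to an outside token, meaning its score after joining, is the same expression minus $\gamma$. All member scores are at least $-1$, and all offers are at most $3-\gamma$. Every token has at least two ring friends in its own community. Its utility is thus positive, and it does not join an empty community.

**Step 5: only boundary moves matter.** A *boundary move* takes an end token of an arc to the community of the adjacent arc. It preserves the token's number of ring friends. Consider any other token move.

Call the first two and last two tokens of an arc *outer*. A token that is not outer loses four ring friends and gains at most $4-\gamma$ in score, so it cannot improve.

An outer token loses at least two ring friends. By (8) and the equalities that follow it, outer tokens of $L$ have $\nu_k\ge9$, and outer tokens of $R$ have $\nu_k\le10$. An outer token of $L$ thus has score at least $0$ and offers at most $2-\gamma$. An outer token of $R$ or $C_i$ has score at least $1-\gamma$ and offers at most $3-\gamma$. Neither can improve.

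**Step 6: boundary moves.** Step 3 covered the boundary between $L$ and $R$. Three kinds remain.

*Between $L$ and $C_1$.* While $t_j\in L$, its score is $0$ just before clock flip $j$ and at least $\gamma$ otherwise. Its offer is $\lambda_1$, so by (6) it improves exactly when intended. After it leaves, the end token $t_{j+1}$ has score at least $1$ and stays. The end token of $C_1$ facing $L$ is $t_{j-1}$, or $t_j$ during the flip. It has $\nu_k\le9$, so its offer from $L$ is at most $0$, and it stays.

*Between $C_i$ and $C_{i+1}$.* If $C_i$ is crowded, the forward move gains $\lambda_{i+1}-\lambda_i>0$. Otherwise it gains at most $\lambda_{i+1}-\lambda_i-\gamma\le0$. The backward move gains at most $\lambda_i-\lambda_{i+1}<0$.

*Between $C_r$ and $R$.* The end token of $C_r$ facing $R$ is $t_{j+12}$ or $t_{j+13}$. It has $\nu_k\ge9$, so its offer is at most $2-\gamma\le\lambda_r+\gamma$. It can improve only when $C_r$ is crowded, and it then gains $2-\gamma-\lambda_r>0$. The end token of $R$ facing $C_r$ is $t_{j+11}$, or $t_{j+12}$ halfway through the flip. It has $\nu_k\le9$, so its score is at least $2-\gamma>\lambda_r$, and it stays.

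The intended path is therefore forced, and it ends in an equilibrium.

**Step 7: counting.** The graph has at most $3M+40r'^2\le3M+0.4n$ nodes. Take the largest $\ell$ for which $3M\le n/2$. Then $9^\ell=\Omega(n^2)$, and the path has at least $2\cdot9^\ell(r+2)$ moves. Since $r\ge\max\{1,r'\}$, the theorem follows. ∎

### 3.3. Summary

Theorems 1–3, together with the bound $c\binom n2$ of [1], give
$$
\Omega\bigl(n^2\min\{c,K,\sqrt n\}\bigr)\ \le\ T(n,K,\gamma)\ \le\ O\bigl(n^2\min\{c,K,\sqrt{qn}\}\bigr).
$$

| Setting | Bound in [1] | This paper |
|---|---|---|
| Fixed $K$, any $\gamma$ | $O(cn^2)$, rational $\gamma$ only | $\Theta(n^2)$ |
| $\min\{c,K\}\le\sqrt n$ | $O(cn^2)$, rational $\gamma$ only | $\Theta(n^2\min\{c,K\})$ |
| $\gamma$ equal to the edge density | $O(n^4)$ | $O(K(m+n))$ |
| $\gamma\in\{\frac1{n+1},\frac n{n+1}\}$, $K=n$ | $O(n^3)$ | $\Theta(n^{5/2})$ |

The last row covers the symmetric versions of the appreciation-of-friends and aversion-to-enemies games of Dimitrov, Borm, Hendrickx and Sung [13].

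## 4. Conclusion

The denominator of the resolution can slow the CPM dynamics only until it reaches the number of communities. For $K\le\sqrt n$, we determined the worst-case number of moves up to an absolute constant at every real resolution. For $\gamma\in[2/3,3/4]$, the same worst case holds under every rule for choosing improving moves, including best responses and the queue of Algorithm 1 in [1].

A gap remains when $c$ and $K$ are both much larger than $\sqrt n$ and $q$ is unbounded. In particular, for $K=n$, the worst case over all resolutions lies between $\Omega(n^{5/2})$ and $O(n^3)$. We have also not determined the worst case of best-response dynamics at individual resolutions outside $[2/3,3/4]$.

## Appendix. Proof of Lemma 1

Put $k_\ell=3^{\ell+2}$. For each $\ell\ge0$, we construct a network $\mathcal N_\ell$, a set $X$ of its spins, and a tight run from a state $x^0$ to $-x^0$, with these properties:

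- **(a)** Every spin of $X$ starts at $-1$ and flips exactly once. The first and last flips of the run are made by distinct spins $\alpha,\omega\in X$.
- **(b)** The field vanishes outside $X$. Moreover, $0\le h_v\le k_\ell-1$, $h_\alpha\ge1$, and $H:=\sum_v h_v\le k_\ell^2-4k_\ell$.

**Base.** Let $\mathcal N_0$ be the path $p_0,o,p_1$, with positive couplings and fields $2,1,0$. Let $X$ contain all three spins. Starting from $(-1,-1,-1)$ and flipping them in order gives a tight run satisfying (a) and (b).

**Construction of the next level.** Write $k=k_\ell$. For $v\in X$, put $e_v=h_v$, except that $e_\omega=h_\omega+1$. List each $v$ consecutively $e_v$ times, beginning with $\alpha$. Assign the entries cyclically to the indices $k,1,2,\dots,k,1,\dots$.

Since $e_v\le k$, no spin receives an index twice. Let $X_j$ be the set of spins assigned to $j$, and let $d_j=|X_j|$. Then $\alpha\in X_k$. Also $d_j\le k$, because $H+1\le k^2$.

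Add a set $Y$ of new spins forming a positively coupled path. It consists of nine consecutive blocks
$$
a_{i,1},\dots,a_{i,k+1},\ b_{i,1},\dots,b_{i,k},\ g_i\qquad(i=1,\dots,9),
$$
followed by one final spin. With $\varepsilon_i=(-1)^{i+1}$, add couplings:

- $+1$ between $b_{i,j}$ and each of $a_{i,1},\dots,a_{i,d_j}$;
- $\varepsilon_i$ between $b_{i,j}$ and each spin of $X_j$;
- $\varepsilon_i$ between $g_i$ and $\omega$.

The new field $h'$ is zero on old spins. For $y\in Y$, let $\operatorname{in}(y)$ and $\operatorname{out}(y)$ count its earlier and later neighbors in $Y$. Set
$$
h'_y=1+\operatorname{out}(y)-\operatorname{in}(y)-\xi_y,
$$
where $\xi_y=-d_j$ for $y=b_{i,j}$, $\xi_y=1$ for $y=g_i$, and $\xi_y=0$ otherwise.

The $a$-spins have fields in $[1,k+2]$, the $b$-spins have field $1$, and the remaining new spins have field $0$. Since $|Y|=18k+19$ and $k\ge9$,
$$
\sum_y h'_y=|Y|-\sum_y\xi_y=9H+18k+19\le(3k)^2-4(3k).
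$$
Thus (b) holds with $Y$ in place of $X$.

**The run.** Start the old spins at $x^0$ and the new ones at $-1$. Flip the spins of $Y$ in path order. Between $b_{i,k}$ and $g_i$, perform the old run with all states multiplied by $\varepsilon_i$. Call this *sweep $i$*. Since nine is odd, the final state is the negative of the initial one, and (a) holds for $Y$.

Let *stage $i$* begin just before $a_{i,1}$ flips and end when $g_i$ flips. We now check tightness.

**Old spins.** At the start of stage $i$, the old spins are in state $\varepsilon_ix^0$. By the alternating signs, the $b$-spins contribute $-\varepsilon_ie_v$ to the local field of each $v\in X$. The $g$-spins contribute $-\varepsilon_i$ to that of $\omega$. Flipping $b_{i,j}$ adds $2\varepsilon_i$ for each spin of $X_j$.

Until $b_{i,k}$ flips, the total contribution of $Y$, multiplied by $\varepsilon_i$, is therefore at most $h_v$ at each $v\in X$. At $\alpha$, it is at most $h_\alpha-2$. All spins of $X$ equal $-\varepsilon_i$ during this time. Comparing with the initial state of the old run shows that every old spin has tension at most $-1$.

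After $b_{i,k}$ flips, the contribution of $Y$ is exactly $\varepsilon_ih$. Sweep $i$ thus has exactly the tensions of the old run. Flipping $g_i$ establishes the starting conditions of stage $i+1$. The same conditions hold after stage $9$, so the old spins then remain stable.

**New spins.** For $y\in Y$, let $U_y$ count its earlier neighbors in $Y$ that have not flipped, and let $V_y$ count its later neighbors that have. Let $\Xi_y$ be the contribution of the old spins to its local field. Then
$$
f_y=1-2U_y+2V_y+(\Xi_y-\xi_y).
$$
We need $f_y\le-1$ before its turn, $f_y=1$ at its turn, and $f_y\ge1$ afterwards.

- For an $a$-spin or the final spin, $\Xi_y=\xi_y=0$. Its turn comes at the start or immediately after its predecessor flips, so all three conditions hold.
- For $y=b_{i,j}$, we always have $0\le\Xi_y-\xi_y\le2d_j$. Before stage $i$, $U_y=d_j+1$, so $f_y\le-1$. From the start of stage $i$ through its turn, $\Xi_y=\xi_y$, and $U_y$ reaches $0$ exactly at its turn. Afterwards $U_y=0$, so $f_y\ge1$.
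- For $y=g_i$, we have $\Xi_y-\xi_y\in\{0,-2\}$. Before sweep $i$, $U_y=1$. During the sweep, $\Xi_y-\xi_y=-2$ until $\omega$ makes the last flip. Then $f_y=1$ and $g_i$ flips. Its successor flips next, after which $V_y=1$ and $f_y\ge1$ permanently.

This completes the induction.

**Remaining properties.** The number of spins is $S=3+81(3^\ell-1)+19\ell$, which lies in $[184,100\cdot3^\ell]$ for $\ell\ge1$. Every new field is at most $k+2<|Y|\le S$. Each level repeats the previous run nine times, which gives the required clock flips.

The spins $p_0,p_1$ receive new neighbors only in $\mathcal N_1$. There each receives $18$, and its field becomes zero. During the run of $\mathcal N_1$, these neighbors contribute at most $2$ in absolute value to its local field, and $o$ contributes $\pm1$. Every later run restricts on $\mathcal N_1$ to states of that run or their negatives. The local fields of $p_0,p_1$ therefore stay in $[-3,3]$. ∎
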